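# Transitive Ranking with Noisy Labels Revisited: A Quadratic Law, Training Costs and Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranker that compares two scores, such as the DirectRanker, is transitive by construction. With noisy labels, the best pairwise ranker need not be. We measure the resulting loss for two independent, identically distributed documents with $K$ relevance grades. If the best classifier of the grades has error $\eta$, minimizing a pointwise Huber cost gives a score whose pairwise error is within $(2-1/K)\eta^2$ of the optimum. As $\eta\to0$, no transitive ranker can guarantee a constant better than $2-O(1/K)$. The cross entropy and squared costs on pairs with different labels can lose order $\eta$. For small $\alpha$, we also construct distributions with polynomially many grades in $1/\alpha$ on which a pairwise ranker has Kendall correlation $\alpha$, while every transitive ranker has at most $\alpha^{7/4-o(1)}$. This exponent cannot exceed 2, and we leave the gap open.

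## 1 Introduction

Learning to rank asks for a rule that puts more relevant documents before less relevant ones. A pairwise ranker makes this decision for two documents at a time. The DirectRanker of Köppel et al. [1], which generalizes RankNet [2], has the form

$$r(x,x')=\tau\big(g(x)-g(x')\big),$$

where $g$ is a neural net and $\tau$ is odd and preserves signs. Köppel et al. prove that every such ranker is transitive, and that it can approximate broad classes of orders. These theorems concern clean data. For mislabeled data they expect the model to find a good fit, and they support this by experiments.

With noise, each feature vector carries a distribution of grades. Comparing two documents is then like rolling two dice, and dice can beat each other in a cycle. A transitive ranker must get some pairs wrong, however large its network is. We ask how much could be gained by giving up transitivity, and how much by changing only the training cost. The noise rate $\eta$ is the smallest probability of error in predicting the label from the features. For two independent, identically distributed documents, our contributions are:

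1. A score that minimizes a convex pointwise cost has excess pairwise error at most $(2-1/K)\eta^2$. The noise may depend on the features in any way. We also give a bound for approximate minimizers.
2. The order $\eta^2$ is optimal for every $K\ge4$. As $\eta\to0$, the optimal constant is $2-\Theta(1/K)$. The lower bounds hold for all transitive rankers.
3. The cross entropy cost of RankNet and the squared cost of [1], with fixed weights on pairs of different labels, can lose order $\eta$ with only three grades.
4. With enough grades, transitivity can reduce a weak Kendall correlation $\alpha$ to at most $\alpha^{7/4-o(1)}$.

Section 2 reviews earlier work, and Section 3 proves the upper bound. Section 4 prepares the examples, which are analyzed in Section 5. Section 6 discusses what remains open.

## 2 Related Work

The statistical setting is that of Clémençon, Lugosi and Vayatis [3]. Conditions under which an optimal score exists are given in [4] for ordinal labels and in [5] for continuous labels. Uematsu and Lee [6] identify an optimal score for three grades, so transitivity costs nothing when $K\le3$. Intransitive dice go back to Steinhaus and Trybuła [7], and they can realize every tournament (see, for example, [8]). These results describe when a loss occurs, but not its worst-case size.

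The closest general quantitative bound we know comes from ranking by one random draw of the labels. This idea underlies the nearest neighbor bound of Cover and Hart [9] and the Pick-a-Perm rule for rank aggregation [10]. It retains the square of the optimal correlation, as we recall in Section 5.3, but its excess error can be linear in $\eta$. To our knowledge, the quadratic bound, its matching example and the exponent $7/4$ are new. Pairwise surrogate costs are already known to be inconsistent in general [11]. Theorem 3 measures this effect in terms of the noise rate.

Several of our tools are classical. The cost in Section 3 is Huber's [12]. Its minimizer is an interpolated median, which is also used to break ties in voting [13]. Bounds on ranking error through pointwise costs are known for binary labels [14]. The counting step in Theorem 2 follows the idea of the Diaconis–Graham inequality [15], and Lemma 1 is a standard halving argument (compare [16]). The kernel in Lemma 2 is an idempotent of Delsarte's scheme of bilinear forms [17]. The large Möbius function of the subspace lattice, which we exploit, has also been used for lower bounds on inclusion–exclusion formulas [18].

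## 3 Huber Score Approach

A document is a random pair $(X,Y)$ with features $X\in\mathcal F\subseteq\mathbb R^n$ and label $Y\in\{1,\dots,K\}$. Let $(X',Y')$ be an independent copy. The *noise rate* is

$$\eta=\mathbb E\,\eta(X),\qquad \eta(x)=1-\max_y\Pr(Y=y\mid X=x).$$

If every feature vector has a true grade, then $\eta$ is at most the fraction of mislabeled documents.

A *ranker* is a measurable function $r$ with $r(x,x')=-r(x',x)$. It is *transitive* if the relation $r(x,x')\ge0$ is. Its Kendall correlation and its error are

$$\kappa(r)=\mathbb E\big[\operatorname{sgn}r(X,X')\operatorname{sgn}(Y-Y')\big],\qquad L(r)=\tfrac12\big(\Pr(Y\ne Y')-\kappa(r)\big).$$

Thus $L(r)$ is the probability that the labels differ and $r$ orders them wrongly, with a tie of $r$ counted as half an error. For a score $g$ we write $\kappa(g)$ and $L(g)$ for the ranker $g(x)-g(x')$. The activation $\tau$ does not affect these values.

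Define the *margin*

$$a(x,x')=\mathbb E[\operatorname{sgn}(Y-Y')\mid X=x,\ X'=x'].$$

The ranker $r=a$ is optimal. Its correlation is $\kappa^*=\mathbb E|a(X,X')|$, and we denote its error by $L^*$. For every ranker,

$$L(r)-L^*=\tfrac12\,\mathbb E\big[\,|a|-a\operatorname{sgn}r\,\big].\tag{1}$$

We train a score with the Huber cost

$$H(z)=\begin{cases}z^2+\frac14&\text{if }|z|\le\frac12,\\ |z|&\text{otherwise.}\end{cases}$$

Let $h_x(s)=\mathbb E[H(s-Y)\mid X=x]$. The *excess cost* of $g$ is

$$\Delta(g)=\mathbb E\big[h_X(g(X))-\min_sh_X(s)\big].$$

**Theorem 1.** *For every distribution with $K$ grades and every measurable score $g$,*

$$L(g)-L^*\le\Big(2-\frac1K\Big)\Big(\eta+2\sqrt{\Delta(g)}\Big)^2+4\sqrt{\Delta(g)}.$$

*In particular, a minimizer of the Huber cost has excess error at most $(2-1/K)\eta^2$.*

*Proof.* We first consider one feature vector $x$. Write $p_y=\Pr(Y=y\mid X=x)$ for $y\in\mathbb Z$, and put

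$$k=\lfloor g(x)+\tfrac12\rfloor,\qquad \sigma=2(g(x)-k)\in[-1,1).$$

Let $p_-$, $p_=$ and $p_+$ be the probabilities of a label below, equal to and above $k$. Set

$$\theta=\max(p_-,p_+),\qquad e=h_x'(g(x))=p_--p_++\sigma p_=.$$

Since $|\sigma|\le1$, we have $2p_--1\le e\le1-2p_+$. Hence

$$1-2p_-\ge-|e|\quad\text{and}\quad1-2p_+\ge-|e|.\tag{2}$$

Fix a most likely label of $x$. If it is not above $k$, then $p_+\le\eta(x)$. If it is above $k$, then $1-p_+\le\eta(x)$, and (2) gives $p_+\le\eta(x)+|e|$. The same argument applies to $p_-$, so

$$\theta\le\eta(x)+|e|.\tag{3}$$

Now take a second vector $x'$, with label probabilities $q_y$ and corresponding quantities $k',\sigma',q_-,q_=,q_+,\theta',e'$. Define

$$T=\sum_{y\notin\{k,k'\}}p_yq_y,\qquad B=2\theta\theta'-T+|e|+|e'|.$$

Every $q_y$ in this sum is at most $\theta'$, and the $p_y$ add up to at most $2\theta$. Therefore $B\ge0$. We claim that

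$$g(x)\ge g(x')\quad\Longrightarrow\quad-a(x,x')\le B.\tag{4}$$

*Case $k>k'$.* Conditionally on the two feature vectors, $\Pr(Y>Y')\ge(1-p_-)(1-q_+)$ and $\Pr(Y=Y')\ge T$. Thus

$$-a\le1-T-2(1-p_-)(1-q_+)=2p_-q_+-T-(1-2p_-)(1-2q_+).$$

Both factors of the last product are at most 1. By (2), the product is at least $-|e|-|e'|$. This gives (4).

*Case $k=k'$.* Here $\sigma\ge\sigma'$. Split each label according to its position relative to $k$. The outcomes with both labels above $k$, or both below, contribute at least $T-p_+q_+-p_-q_-$ to $a$. Hence

$$a\ge q_=(p_+-p_-)-p_=(q_+-q_-)+p_+q_--p_-q_++T-p_+q_+-p_-q_-.$$

By the definition of $e$ and $e'$,

$$q_=(p_+-p_-)-p_=(q_+-q_-)=p_=q_=(\sigma-\sigma')-q_=e+p_=e'\ge-|e|-|e'|.$$

It follows that

$$-a\le|e|+|e'|-T+p_+(q_+-q_-)+p_-(q_++q_-).$$

The last two terms add up to at most $\theta(|q_+-q_-|+q_++q_-)=2\theta\theta'$. This proves (4).

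The bound $B$ is symmetric in $x$ and $x'$. So $|a|\le B$ whenever $g$ ties a pair or orders it against the sign of $a$. By (1), $L(g)-L^*\le\mathbb EB$. Independence and the Cauchy–Schwarz inequality give

$$\mathbb ET=\sum_{y=1}^K\big(\mathbb E[p_y\mathbf 1_{y\ne k}]\big)^2\ge\frac1K\big(\mathbb E[p_-+p_+]\big)^2\ge\frac1K(\mathbb E\theta)^2.$$

Consequently

$$L(g)-L^*\le(2-1/K)(\mathbb E\theta)^2+2\,\mathbb E|e|.$$

Finally, $h_x'$ is 2-Lipschitz, so $h_x(g(x)-e/2)\le h_x(g(x))-e^2/4$. Hence $\mathbb E|e|\le2\sqrt{\Delta(g)}$, and (3) completes the proof. ∎

Taking the smallest minimizer of each $h_x$ gives a bounded measurable score with $\Delta=0$. Nets with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of every probability measure on $\mathbb R^n$ [19]. Since $H$ is 1-Lipschitz, such nets make $\Delta$ arbitrarily small. DirectRankers therefore come arbitrarily close to the guarantee $(2-1/K)\eta^2$.

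## 4 Setup for the Lower Bounds

All our examples have finite feature spaces. We first reduce transitive rankers to linear orders, and then construct the kernel needed for weak signals.

### 4.1 Linear Orders

On a finite space, a transitive ranker is a linear order of classes of tied points. Breaking the ties uniformly at random preserves $L$ and $\kappa$ in expectation. It is therefore enough to prove our bounds for linear orders. By (1), each unordered pair $\{x,x'\}$ that is ordered against its margin adds

$$2\Pr(X=x)\Pr(X=x')\,|a(x,x')|\tag{5}$$

to the excess error.

**Lemma 1.** *Let $X$ be uniform on $2^D$ points, and let $A$ be the operator $(A\phi)(x)=\mathbb E[a(x,X')\phi(X')]$ on $L^2$ of this distribution. Every transitive ranker has $\kappa(r)\le D\|A\|$.*

*Proof.* Split a linear order into halves, and continue recursively for $D$ levels. Every pair of distinct points is separated exactly once. A block with upper half $I$ and lower half $J$ contributes

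$$2\langle\mathbf 1_I,A\mathbf 1_J\rangle\le\|A\|\Pr(X\in I\cup J)$$

to $\kappa$. The blocks of one level partition the space, so each level contributes at most $\|A\|$. ∎

### 4.2 The Subspace Kernel

Let $d\ge1$, and let $\Omega$ be the additive group of $d\times d$ matrices over $\mathbb F_2$ with the uniform distribution. For a subspace $G\subseteq\mathbb F_2^d$ of codimension $i$, put

$$c_G=(-1)^i\,2^{\binom i2}\,2^{d\dim G}.$$

Define

$$f(Z)=\sum_{G\subseteq\ker Z}c_G\quad(Z\in\Omega),\qquad\Lambda=\sum_G\sqrt{|c_G|}.$$

Realizing $f$ by independent labels will shrink it by a factor of order $\Lambda^2$. We therefore need large values, small Fourier coefficients and small $\Lambda$ at the same time.

**Lemma 2.**

1. *The operator $\phi\mapsto\mathbb E_{M'}[f(\,\cdot+M')\phi(M')]$ on $L^2(\Omega)$ has norm 1.*
2. $\mathbb E|f|\ge\frac14\,2^{\binom d2}$.
3. $\Lambda\le4(d+1)\,2^{7d^2/12}$.

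*Proof.* Write $\binom ki_2$ for the number of subspaces of codimension $i$ in $\mathbb F_2^k$.

(1) The function $2^{d\dim G}\mathbf 1[G\subseteq\ker Z]$ is the density of the uniform distribution on the matrices whose rows lie in $G^\perp$. Its Fourier coefficient at the character $(-1)^{\sum W_{ab}Z_{ab}}$ is 1 if $G$ contains all rows of $W$, and 0 otherwise. With $k=d-\operatorname{rank}W$, the $q$-binomial theorem gives

$$\hat f(W)=\sum_{i=0}^k(-1)^i2^{\binom i2}\binom ki_2=\prod_{j=0}^{k-1}(1-2^j).$$

This is 1 for $k=0$ and 0 for $k\ge1$. The operator is thus a nonzero orthogonal projection.

(2) If $Z$ is invertible, only $G=\{0\}$ contributes, and $|f(Z)|=2^{\binom d2}$. This event has probability $\prod_{j=1}^d(1-2^{-j})>\frac14$.

(3) The same product bound gives $\binom di_2\le4\cdot2^{i(d-i)}$. The subspaces of codimension $i$ therefore contribute at most $4\cdot2^{E_i}$ to $\Lambda$, where

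$$E_i=i(d-i)+\frac{i^2}4+\frac{d(d-i)}2=\frac{7d^2}{12}-\frac34\Big(i-\frac d3\Big)^2.$$

Summing over $i=0,\dots,d$ proves the bound. ∎

## 5 Lower Bounds

We show that Theorem 1 is nearly optimal (Section 5.1) and that the usual pairwise costs do not attain it (Section 5.2). We then turn to weak signals (Section 5.3).

### 5.1 Comparison to Intransitive Rankers

**Theorem 2.** *Let $0<\eta\le1/32$. In each of the following cases there is a finite distribution with at most $K$ grades and noise rate $\eta$ on which every transitive ranker $r$ satisfies the stated bound.*

1. *If $K\ge4$, then $L(r)-L^*\ge\eta^2/4$.*
2. *If $K\ge7$ and $m=\lfloor(K+1)/4\rfloor$, then*
$$L(r)-L^*\ge\Big(2-\frac2m\Big)(1-32\eta)\,\eta^2.$$

*Proof.* (1) Take three points of mass $\eta$ each. Their labels are uniform draws from the lists $(1,4)$, $(1,3,3,3)$ and $(2,2,2,4)$. Put the remaining mass on a point with a deterministic label. The noise rate is $\eta(\frac12+\frac14+\frac14)=\eta$. Each of the three points has margin $1/8$ over the next one, cyclically. A linear order violates at least one of these margins, and (5) gives the bound.

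(2) We use clean documents to force the noisy ones into the opposite of their best order. Name $4m-1$ grades as follows:

$$\mathrm{lo}_m<\dots<\mathrm{lo}_1<b_1<c_1<b_2<\dots<c_{m-1}<b_m<\mathrm{hi}_m<\dots<\mathrm{hi}_1.$$

Choose $\varepsilon>0$ with $\varepsilon(1+4\varepsilon)/2=\eta$, and put $\delta=4\varepsilon$. Then $\varepsilon\le1/16$ and $\delta\le8\eta\le1/4$. There are two kinds of points:

- Noisy points $x_1,\dots,x_m$ have mass $\varepsilon/m$ each. The label of $x_i$ is $b_i$ with probability $\delta$, and each of $\mathrm{lo}_i$ and $\mathrm{hi}_i$ with probability $(1-\delta)/2$.
- Clean points $z_1,\dots,z_{m-1}$ have mass $(1-\varepsilon)/(m-1)$ each. The label of $z_t$ is $c_t$.

The noise rate is $\varepsilon(1+\delta)/2=\eta$. The margin $a(x_i,z_t)$ is $\delta$ for $t<i$ and $-\delta$ for $t\ge i$. For two noisy points, the outcomes in different ranges (low, middle, high) cancel. So for $i<j$,

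$$a(x_i,x_j)=\gamma:=\frac{(1-\delta)^2}2-\delta^2\in\Big(0,\frac12\Big].$$

Fix a linear order. Let $n_i$ be the number of clean points that it orders wrongly against $x_i$, and let $N=\sum_in_i$. Suppose that it correctly places $x_i$ above $x_j$, where $i<j$. For each $t$ with $i\le t<j$, the margins ask for $x_j$ above $z_t$ and $z_t$ above $x_i$. One of these requests must fail, so $n_i+n_j\ge j-i$.

Charge this pair to an index $l\in\{i,j\}$ with the larger value of $n_l$. The other index is within distance $2n_l$ of $l$. Hence $l$ is charged at most $4n_l$ times, and at most $4N$ pairs of noisy points are ordered correctly. By (5), the excess error is at least

$$2\gamma\frac{\varepsilon^2}{m^2}\left(\binom m2-4N\right)+2\delta\,\frac{\varepsilon(1-\varepsilon)}{m(m-1)}\,N.$$

Since $\delta=4\varepsilon$ and $1-\varepsilon\ge\gamma$, the coefficient of $N$ is nonnegative. The excess error is therefore at least

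$$\gamma\varepsilon^2\Big(1-\frac1m\Big)=\Big(2-\frac2m\Big)\eta^2\,\frac{1-2\delta-\delta^2}{(1+\delta)^2}\ge\Big(2-\frac2m\Big)\eta^2(1-4\delta).$$

The claim follows from $\delta\le8\eta$. ∎

### 5.2 Sensitivity to the Training Cost

Köppel et al. recommend training only on pairs with different labels. With three grades, we consider costs of the form

$$C(g)=\mathbb E\big[w_{YY'}\,\ell\big(g(X)-g(X')\big)\mathbf 1_{Y>Y'}\big],$$

with fixed weights $w_{32},w_{21}>0$ and $w_{31}\ge0$. The choice $w_{31}=0$ trains on neighboring classes only.

Call a continuous function $\ell\ge0$ *regular* if, for each $\rho>0$, all minimizing sequences of $\rho\ell(s)+\ell(-s)$ converge to one real number $\psi(\rho)$, and $\psi$ is strictly increasing. The following costs are regular.

| Cost | $\ell(s)$ | $\psi(\rho)$ |
|---|---|---|
| Cross entropy | $\ln(1+e^{-s})$ | $\ln\rho$ |
| Squared, $\tau=\mathrm{id}$ | $(1-s)^2$ | $(\rho-1)/(\rho+1)$ |
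| Squared, $\tau=\tanh$ | $(1-\tanh s)^2$ | $\frac12\ln\rho$ |

**Theorem 3.** *For every regular $\ell$ and all weights as above, there is a constant $c>0$ with the following property. For each $0<\eta\le c$ there is a distribution with three points, three grades and noise rate $\eta$ such that*

$$C(g)\le(1+c)\inf C\quad\Longrightarrow\quad L(g)-L^*\ge c\,\eta.$$

*Proof.* Let $0<\varepsilon\le1/4$ and $0<t\le1/18$. The points $x_0,x_1,x_2$ have masses $1-2\varepsilon,\varepsilon,\varepsilon$. The label of $x_i$ is 3 with probability $u_it$, is 1 with probability $v_it$, and is 2 otherwise, where

$$(u_0,v_0)=(0,0),\qquad(u_1,v_1)=(3,1),\qquad(u_2,v_2)=(6,3).$$

The noise rate is $13\varepsilon t$, and a direct computation gives $a(x_2,x_1)=t+3t^2>0$.

Put $s_i=g(x_i)-g(x_0)$. Then

$$\frac{C(g)}{\varepsilon(1-2\varepsilon)t}=\phi_1(s_1)+\phi_2(s_2)+R,\qquad\phi_i(s)=w_{32}u_i\ell(s)+w_{21}v_i\ell(-s).$$

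The term $R\ge0$ comes from pairs within $\{x_1,x_2\}$. These have total mass $4\varepsilon^2$, and their labels differ with conditional probability at most $18t$.

The minimizer of $\phi_i$ is $s_i^*=\psi(w_{32}u_i/(w_{21}v_i))$, so $s_1^*>s_2^*$. At $(s_1^*,s_2^*)$ we have $R\le M\varepsilon$, where $M$ depends only on $\ell$ and the weights. Thus $C(g)\le(1+\varepsilon)\inf C$ implies

$$\phi_1(s_1)+\phi_2(s_2)\le(1+\varepsilon)\big(\phi_1(s_1^*)+\phi_2(s_2^*)+M\varepsilon\big).$$

This inequality does not involve $t$. By regularity, we can fix $\varepsilon$ so small that it forces $s_1>s_2$. Then $g$ orders $x_1$ and $x_2$ wrongly, which costs at least $2\varepsilon^2t$ by (5). Take $c=2\varepsilon/13$ and $t=\eta/(13\varepsilon)$ when $\eta\le13\varepsilon/18$. This range includes all $\eta\le c$, and $2\varepsilon^2t=c\eta$. ∎

In this example the cost sorts the two rare points by the ratio $u_i/v_i$, whereas the optimal ranker follows the difference $u_i-v_i$.

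### 5.3 Weak Signals

Theorem 1 says little when $\eta$ is large and $\kappa^*$ is small. On a finite feature space, the classical argument from Section 2 still applies. Draw $g(x)$ from the label distribution of $x$, independently for all $x$. The expectation of $\operatorname{sgn}(g(x)-g(x'))$ is then $a(x,x')$. Some score therefore satisfies

$$\kappa(g)\ge\mathbb E\,a(X,X')^2\ge(\kappa^*)^2.\tag{6}$$

The next theorem shows that the exponent 2 cannot be replaced by any number below $7/4$.

**Theorem 4.** *For every sufficiently small $\alpha>0$ there is a finite distribution with $\alpha^{-O(1)}$ grades and $\kappa^*=\alpha$ on which every transitive ranker satisfies*

$$\kappa(r)\le\alpha^{7/4}\,2^{O(\sqrt{\log(1/\alpha)})}.$$

*Proof.* We use the notation of Section 4.2. Let $X=(M,s)$ be uniform on $\Omega\times\{0,1\}$. Number all pairs consisting of a subspace $G$ and a linear map $G\to\mathbb F_2^d$ by consecutive positive integers. There are $2^{O(d^2)}$ such pairs. The label of $(M,s)$ is generated in three steps:

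1. Draw $G$ with probability $\sqrt{|c_G|}/\Lambda$, and let $t$ be the number of the pair $(G,M|_G)$.
2. Put $b=s$ if $c_G>0$, and $b=1-s$ otherwise.
3. Draw an independent uniform sign $\xi$, and output $Y=3t\xi+b$.

An increasing relabeling turns the possible values into grades $1,\dots,K$.

Consider two documents, and condition on $t,b,t',b'$. If $t\ne t'$, then $\operatorname{sgn}(Y-Y')$ is determined by the random sign of the document with the larger number, so its mean is zero. If $t=t'$, the two outcomes with $\xi\ne\xi'$ cancel, and the mean is $(b-b')/2$.

The event $t=t'$ occurs exactly when both documents draw the same $G$ and $G\subseteq\ker(M+M')$. In that case $b-b'=\operatorname{sgn}(c_G)(s-s')$. Summing over $G$ gives

$$a\big((M,s),(M',s')\big)=\frac{(s-s')\,f(M+M')}{2\Lambda^2}.$$

The kernel $s-s'$ has operator norm $1/2$ on $L^2(\{0,1\})$, and its mean absolute value is $1/2$. By Lemma 2,

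$$\|A\|=\frac1{4\Lambda^2},\qquad\kappa^*\ge\frac{2^{\binom d2}}{16\Lambda^2}\ge\alpha_d:=\frac{2^{-2d^2/3-d/2}}{256(d+1)^2}.$$

Lemma 1 with $D=d^2+1$ now shows that every transitive ranker satisfies

$$\kappa(r)\le4(d^2+1)\,2^{-\binom d2}\,\kappa^*.\tag{7}$$

Given $\alpha$, take the largest $d$ with $\alpha_d\ge\alpha$. To obtain $\kappa^*=\alpha$ exactly, keep each label with probability $\lambda$ and otherwise replace it by $3t_0\xi$, where $t_0$ is an unused positive integer. Pairs with a replaced label contribute zero to the margin. This multiplies $a$ by $\lambda^2$ and preserves (7), so a suitable $\lambda$ gives $\kappa^*=\alpha$.

From $\alpha\le\alpha_d$ we get $d=O(\sqrt{\log(1/\alpha)})$, so the number of grades is $\alpha^{-O(1)}$. From $\alpha>\alpha_{d+1}=2^{-2d^2/3-O(d)}$ we get $2^{-\binom d2}\le\alpha^{3/4}2^{O(d)}$. Substituting this into (7) proves the theorem. ∎

## 6 Discussion and Conclusions

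Under light noise, there is little to gain from abandoning the transitive architecture of the DirectRanker. The worst-case gain is $(2-\Theta(1/K))\eta^2$ as $\eta\to0$. At a noise rate of 5%, it is at most half a percentage point of pairwise error. The training cost can matter more: the usual pairwise costs can lose order $\eta$, while the pointwise Huber cost loses only order $\eta^2$. Under heavy noise, transitivity itself can remove almost all of a weak signal.

These results concern the population pairwise error, measured against the observed labels, for two independent documents from one distribution. They do not give sample sizes or bounds for NDCG and MAP. Two quantities remain undetermined. One is the exact constant in the quadratic law for a fixed $K\ge4$. The other is the best exponent in (6), which lies between $7/4$ and 2.
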